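\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\cb}{cb}
\newcommand{\ER}{\exists\mathbb{R}}

\title{Symbolic Regression is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic regression (SR) searches for a mathematical expression, built from given primitives, that
agrees with a data set. Virgolin and Pissis proved that SR is NP-hard, using addition as the only
operation. This leaves open whether an exact algorithm exists at all. We show that none does: once
squaring is allowed next to addition, SR is undecidable, even for integer data with a fixed number
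of features and observations. One cannot even tell data that admit a perfect model from data on
which every model has negative $R^2$. For a second primitive set, which includes all real
constants, undecidability persists under a fixed bound on the size of the expression. Finally, with
the four arithmetic operations, real constants, and a size bound, SR is complete for the
existential theory of the reals.
\end{abstract}

\section{Introduction}

In symbolic regression (SR), one is given observations and a set of building blocks, called
primitives, and is asked to assemble the building blocks into a formula that explains the
observations~\citep{koza,schmidt}. From the orbital radii $r$ and periods $T$ of the planets, for
instance, one hopes to obtain Kepler's law $T=c\,r^{3/2}$. The output can be read and checked by a
person, which makes SR attractive in the sciences. The price is that the shape of the model must be
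searched for together with its parameters.

\citet{vp} formalized this search and proved that it is NP-hard, with or without real constants
among the primitives. NP-hardness is evidence against fast exact algorithms. It is compatible with
slow exact algorithms, with good approximation algorithms, and with an efficient translation of SR
into Boolean satisfiability.

We strengthen their theorem from NP-hardness to undecidability. It suffices to add one common
primitive, the square, to the set that they use (Theorem~\ref{th:main}), and the result rules out
approximation as well (Corollary~\ref{cor:approx}). We then turn to real constants and to
expressions of bounded size. There, SR is still undecidable for a suitable primitive set
(Theorem~\ref{th:const}). For the usual arithmetic primitives it is $\ER$-complete
(Theorem~\ref{th:er}), and so lies outside NP unless $\mathrm{NP}=\ER$.

\section{Background: Existing hardness results}

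The closest work is that of \citet{vp}. They reduce from unbounded subset sum, with the primitives
$\{+,x_1,\dots,x_d\}$. We build on two of their ideas: an unknown integer can be stored as the
number of times that a leaf is repeated, and observations in which features vanish can restrict the
form of the model. \citet{song} give another argument for NP-hardness, aimed at richer expressions,
through Steiner arborescences. A recent study of the parameterized complexity of
SR~\citep{science} obtains fixed-parameter algorithms for the parameters size and depth. It also
proves W[1]-hardness for other parameters, lower bounds under the exponential time hypothesis, and
hardness of approximation. These lower bounds concern running time. We know of no earlier proof
that SR is undecidable or $\ER$-hard.

Undecidability is known for neighboring problems. \citet{richardson} proved it for properties of a
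\emph{given} elementary expression, and \citet{caulfield} proved it for syntax-guided synthesis,
where the input contains a grammar and a logical specification. With finitely many examples,
synthesis over linear integer arithmetic is decidable~\citep{hu}. In universal algebra, fitting a
term exactly to examples is called subpower membership, and it can be EXPTIME-complete over a finite
domain~\citep{kozik}. On the continuous side, training a neural network of a \emph{given}
architecture is $\ER$-complete~\citep{akm,bertschinger}.

An SR instance contains neither a grammar nor an architecture. Our reductions must therefore control
the shape of the expression through finitely many observations. In all of them, the relevant
variables are forced to occur only once. That such read-once formulas reveal their structure on few
inputs is a familiar theme in learning theory~\citep{bhh}.

\section{Preliminaries}

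We use the formulation of \citet{vp}, with rational input written in binary.

\begin{definition}
\emph{Expressions}

Let $\mathcal{P}$ be a set of functions and variables. An expression over $\mathcal{P}$ is a finite
tree that composes elements of $\mathcal{P}$. If $\mathcal{P}$ contains the symbol $\mathfrak{R}$,
a leaf may hold any real constant. The size of an expression is its number of nodes, and its depth
is the largest number of edges on a path from the root to a leaf.
\end{definition}

\begin{definition}
\emph{The SR problem and its decision version (SR-Dec)}

Given $\mathcal{P}$, a loss $\mathcal{L}$, and observations
$\mathcal{D}=\{(\mathbf{x}_i,y_i)\}_{i=1}^n$ with $d$ features, SR asks for an expression $f$ over
$\mathcal{P}$ that minimizes $\mathcal{L}(\mathbf{y},f(\mathbf{x}))$. Given also $\epsilon\ge0$,
SR-Dec asks whether some $f$ has loss at most $\epsilon$. In size-bounded and depth-bounded SR-Dec,
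$f$ must also respect a bound on its size or depth, given in unary.
\end{definition}

An expression must be defined at every observation; in particular, it may not divide by zero there.
Unless a loss is named, we only assume that it is nonnegative and vanishes exactly when
$f(\mathbf{x}_i)=y_i$ for all $i$. In that case we say that $f$ \emph{fits} $\mathcal{D}$. When we
describe an observation, \emph{every feature that is not mentioned is $0$}.

We rely on the following known facts. By the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem,
for every recursively enumerable $K\subseteq\mathbb{N}_0$ there is an integer polynomial $p$ such
that, for $\tau\in\mathbb{N}_0$, we have $\tau\in K$ if and only if $p(\tau,\xi_2,\dots,\xi_k)=0$
has an integer solution~\citep{matiyasevich}. The class $\ER$ consists of the problems that reduce
in polynomial time to the existential theory of the reals, and it contains NP. Deciding whether an
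integer polynomial of degree at most four has a real zero is $\ER$-complete~\citep{schaefer}. A
problem is in $\ER$ if and only if it has real-valued certificates that can be verified in
polynomial time on a real RAM~\citep{erickson}.

All our reductions start from one normal form for polynomial equations.

\begin{definition}
\emph{Square system}

A square system in the unknowns $a_1,\dots,a_m$ consists of linear equations
$\sum_i\lambda_ia_i=b$, with $\lambda_i\in\{-1,0,1\}$ and $b\in\mathbb{Z}$, and squaring equations
$a_j=a_i^2$, with $i\ne j$. A weak solution satisfies all linear equations, and every squaring
equation $a_j=a_i^2$ in which $a_i\neq0$.
\end{definition}

The next lemma is the standard decomposition of a polynomial into single operations, with one extra
step that deals with weak solutions.

\begin{lemma}\label{lem:normal}
For every $p\in\mathbb{Z}[\xi_1,\dots,\xi_k]$ there is a square system $S$, containing the equation
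$a_1=1$, such that the following hold both over $\mathbb{Z}$ and over $\mathbb{R}$.
\begin{enumerate}
\item[(a)] Every weak solution is a solution, and $(a_2-a_3,\dots,a_{2k}-a_{2k+1})$ is then a zero
of $p$.
\item[(b)] Every zero of $p$ arises in this way from a solution whose entries are all positive.
\end{enumerate}
For $p$ of degree at most four, $S$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Substitute $\xi_r=a_{2r}-a_{2r+1}$ in $p=0$, expand, move the negative terms to the other side, and
add $1$ to both sides. This gives an equation $p_+=p_-$ between nonzero polynomials with nonnegative
coefficients. Compute both sides from $a_1=1,a_2,\dots,a_{2k+1}$ by additions and multiplications,
obtaining the coefficients by doubling and adding. Introduce an unknown for each intermediate value,
and equate the two results. Express each multiplication $\gamma=\alpha\beta$ by
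$(\alpha+\beta)^2=\alpha^2+\beta^2+2\gamma$, with new unknowns for $\alpha+\beta$ and for the three
squares.

Next, for each squaring equation $\beta=\alpha^2$ obtained so far, add unknowns $\alpha',\beta'$ and
the equations
\[
\alpha'=\alpha+1,\qquad \beta'=(\alpha')^2,\qquad \beta'=\beta+2\alpha+1 .
\]
Finally, remove repeated unknowns and coefficients $2$ from linear equations by introducing copies,
each tied to its original by a linear equation.

In a weak solution, $\alpha$ and $\alpha'$ are not both zero. So one of $\beta=\alpha^2$ and
$\beta'=(\alpha')^2$ holds, and the two linear equations give the other. This proves (a). For (b),
write each coordinate of the zero as a difference of two positive numbers. Every other unknown is
then obtained from positive numbers by sums and products.
\end{proof}

\section{The results}

Our main result concerns addition and the square $\sq(t)=t^2$.

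\begin{theorem}\label{th:main}
SR-Dec is undecidable for $\mathcal{P}=\{+,\sq,x_1,\dots,x_d\}$ and $\epsilon=0$. More precisely,
one can fix $d$, $n$, the vectors $\mathbf{x}_1,\dots,\mathbf{x}_n\in\mathbb{Z}^d$, and the labels
$y_1,\dots,y_{n-1}\in\mathbb{Z}$, so that the set of $y_n\in\mathbb{Z}$ for which a fit exists is
many-one equivalent to the halting problem. Hence no algorithm solves the SR problem.
\end{theorem}

\begin{proof}
Expressions can be enumerated and evaluated exactly, so the set in question is recursively
enumerable and reduces to the halting problem. For the converse, take the polynomial $p$ that the
DPRM theorem gives for the halting set $K$. Let $S_\tau$ be the system of Lemma~\ref{lem:normal}
together with the linear equation $a_2-a_3=\tau$. Then
\begin{equation}\label{eq:halting}
\tau\in K\iff S_\tau\text{ has an integer solution}\iff S_\tau\text{ has a weak integer solution}.
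\end{equation}

\emph{The data.} There is a feature $u_i$ for each unknown $a_i$ and a feature $v_e$ for each
squaring equation $e$. We call these features \emph{markers} and let $N$ be their number. There is
one more feature, $z$. The observations are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & One for each & Features & Label\\
\midrule
(O1) & unknown $a_i$ & $u_i=2$ & $4$\\
(O2) & squaring equation $e$ & $v_e=2$ & $16$\\
(O3) & & all markers equal $1$ & $N$\\
(O4) & & $z=-1$ & $0$\\
(O5) & equation $\sum_i\lambda_ia_i=b$ & $z=-1$, $u_i=\lambda_i$ for all $i$
     & $2b+\sum_i\lambda_i^2$\\
(O6) & $e\colon a_j=a_i^2$ and $t\in\{1,2,3\}$ & $z=-1$, $v_e=t$, $u_i=-2t^3$, $u_j=-2t^2$
     & $4t^6+5t^4$\\
\bottomrule
\end{tabular}
\end{center}
The only entry that depends on $\tau$ is one label in (O5), namely $2\tau+2$. We take it as $y_n$.

\emph{The observations with $z=0$ fix the shape.} Suppose that $f$ fits (O1)--(O3). A subtree whose
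leaves are all $0$ has value $0$, so by (O1) and (O2) every marker occurs in $f$.

At (O3), every subtree has a nonnegative integer value. Define its \emph{excess} as that value minus
its number of marker leaves. Leaves have excess $0$, and excesses add up at a $+$ node. A $\sq$ node
does not decrease the excess, and it strictly increases it if its argument is at least $2$. The root
has value $N$ and at least $N$ marker leaves, so all excesses are $0$. Thus every marker occurs
exactly once, and no $\sq$ node has two markers below it.

If a marker has $h$ squares above it, then $f$ takes the value $2^{2^h}$ at the corresponding
observation (O1) or (O2). So $h=1$ for each $u_i$, and $h=2$ for each $v_e$. Now set $z=-1$. Every
subtree without markers becomes an integer, and therefore
\begin{equation}\label{eq:shape}
f\big|_{z=-1}=c+\sum_i(u_i+a_i)^2+\sum_e\bigl((v_e+\beta_e)^2+\gamma_e\bigr)^2
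\end{equation}
for some integers $c,a_i,\beta_e,\gamma_e$.

Conversely, every choice of these integers is realized by an expression that fits (O1)--(O3).
Indeed, any integer is the value at $z=-1$ of a nonempty sum of copies of $z$ and $\sq(z)$, and such
a sum vanishes at $z=0$.

\emph{The observations with $z=-1$ impose the equations.} Let $f$ satisfy \eqref{eq:shape}, and put
$\rho_e=\beta_e^2+\gamma_e$. Observation (O4) says that $c=-\sum_ia_i^2-\sum_e\rho_e^2$. With this
value of $c$,
\[
f\big|_{z=-1}=\sum_i\bigl(u_i^2+2a_iu_i\bigr)
+\sum_e\bigl(v_e^4+4\beta_ev_e^3+(4\beta_e^2+2\rho_e)v_e^2+4\beta_e\rho_ev_e\bigr).
\]
Hence (O5) says exactly that $\sum_i\lambda_ia_i=b$, and (O6) says that
\[
4(\beta_e-a_i)\,t^3+(4\beta_e^2+2\rho_e-4a_j)\,t^2+4\beta_e\rho_e\,t=0\qquad\text{for }t=1,2,3.
\]
The left side has degree at most three and also vanishes at $t=0$. So (O6) is equivalent to
\begin{equation}\label{eq:gadget}
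\beta_e=a_i,\qquad a_j=a_i^2+\rho_e/2,\qquad a_i\rho_e=0 .
\end{equation}

If $f$ fits all observations, then \eqref{eq:gadget} gives $a_j=a_i^2$ whenever $a_i\ne0$, so
$(a_1,\dots,a_m)$ is a weak integer solution of $S_\tau$. Conversely, given an integer solution,
choose $\beta_e=a_i$ and $\gamma_e=-a_i^2$ for each $e\colon a_j=a_i^2$, and $c=-\sum_ia_i^2$. Then
$\rho_e=0$, and all observations are fitted. By \eqref{eq:halting}, a fit exists if and only if
$\tau\in K$. An algorithm for the SR problem would decide this, since we could evaluate the
expression that it returns.
\end{proof}

It follows that no computable function of the input bounds the size of a smallest fit. \citet{vp}
place SR-Dec in NP under the assumption that candidate models can be evaluated in polynomial time.
Theorem~\ref{th:main} shows that, when time is measured in the length of the input, this assumption
is a real restriction of the search space, even without recursive functions.

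In applications one rarely needs a perfect fit. We show next that even a very poor one is out of
reach. Recall that $R^2=1-\sum_i(y_i-f(\mathbf{x}_i))^2/\sum_i(y_i-\bar y)^2$, so that predicting
the mean label $\bar y$ gives $R^2=0$.

\begin{corollary}\label{cor:approx}
For $\mathcal{P}=\{+,\sq,x_1,\dots,x_d\}$ and integer data with suitable fixed $d$ and $n$, no
algorithm distinguishes the following two cases.
\begin{enumerate}
\item[(i)] Some expression fits the data.
\item[(ii)] Every expression has $R^2<0$, and none has a smaller mean squared or mean absolute error
than the constant prediction $0$.
\end{enumerate}
In particular, no algorithm that always halts approximates either loss within any finite factor.
\end{corollary}

\begin{proof}
Take the data $\mathcal{D}$ of Theorem~\ref{th:main} and add a feature $w$. The new data
$\mathcal{D}'$ contain one observation with $w=2$ and label $2$. For each
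$(\mathbf{x}_i,y_i)\in\mathcal{D}$, they also contain four copies of the observation with features
$\mathbf{x}_i$, $w=-y_i$, and label $0$. If $f$ fits $\mathcal{D}$, then $w+f$ fits $\mathcal{D}'$.

The prediction $0$ has total squared error $4$ and total absolute error $2$. Suppose that an
expression $g$ does better in either sense. Its errors are integers, so they vanish on the repeated
observations. Its value at the first observation is even, and hence equals $2$. This forces $w$ to
occur exactly once in $g$, with no square above it. Also, $g$ is not the single leaf $w$, because
some $y_i$ is nonzero. Thus $g$ computes $w+f$ for an expression $f$ without $w$, and $f$ fits
$\mathcal{D}$.

So if $\mathcal{D}$ has no fit, no expression beats the prediction $0$. The mean label has total
squared error strictly below $4$, and therefore every expression has $R^2<0$.
\end{proof}

The expressions above use no constants and can be enormous. One may wonder whether undecidability
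survives when $\mathcal{P}$ must include $\mathfrak{R}$, as NP-hardness does
\citep[Corollary~1]{vp}, and whether it survives a size bound. It survives both at once, if we
replace the square by the less common primitive $\cb(t)=\lfloor t\rfloor^3$.

\begin{theorem}\label{th:const}
There are constants $d$, $n$, and $s$ such that SR-Dec is undecidable for
$\mathcal{P}=\{+,\cb,\mathfrak{R},x_1,\dots,x_d\}$, $n$ integer observations, and $\epsilon=0$, both
with no size bound and with the size bound $s$.
\end{theorem}

\begin{proof}
We encode $S_\tau$ again. For each unknown $a_i$ there are four markers
$u_i,u_i',\bar u_i,\bar u_i'$, and there are two further features $z_1,z_2$. The first observations
are $u=t$ with label $t^3$, for each marker $u$ and $t\in\{-1,1,2\}$, and $u=v=1$ with label $2$,
for each pair of distinct markers $u,v$.

\emph{The shape.} Let $f$ fit these observations. Both $f$ and each argument of $\cb$ are sums of
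variables, $\cb$-terms, and constants. On integer inputs, summands of the first two kinds are
integers. We may therefore merge the constants within each argument of $\cb$ and round the result
down. The constants of the outermost sum add up to an integer, since the labels are integers. So we
may assume that all constants are integers and that $\cb$ is the ordinary cube.

Fix a marker $u$ and set all other features to $0$. For a subtree $g$, let
$\Delta(g)=g|_{u=1}-g|_{u=-1}$. This is $0$ if $u$ does not occur in $g$, it is $2$ at a leaf $u$,
and it is additive over sums. If $\mu$ is the mean of the two values of $g$, then
\[
\Delta(g^3)=3\mu^2\Delta(g)+\Delta(g)^3/4 .
\]
For $\Delta(g)\ge2$ this is at least $\Delta(g)$, with equality only if $\Delta(g)=2$ and $\mu=0$.
Since $\Delta(f)=2$, the marker $u$ occurs exactly once, and the argument of each cube above it has
$\mu=0$. The argument of the lowest such cube is $u$ plus a constant, which must be $0$. The
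argument of the next is $u^3$ plus a constant, which must again be $0$, and so on. With $h$ cubes
above $u$, the label at $u=1$ gives $f=u^{3^h}$, and the label at $u=2$ gives $h=1$.

If two markers $u,v$ were below the same cube, then $f$ would restrict to $(u+v)^3$, contradicting
the label $2$. Consequently
\begin{equation}\label{eq:cubes}
f\big|_{z_1=1,\,z_2=-1}=c+\sum_{\text{markers }u}(u+\alpha_u)^3
\end{equation}
for some integers $c,\alpha_u$.

Conversely, let $k\in\mathbb{Z}$ and $0\le r\le5$. The sum of $\cb(z_1+k)$, $\cb(z_2+k)$, the
constant $-2k^3$, and $r$ copies of $z_1$ equals $0$ at $z_1=z_2=0$, and equals $6k+r$ at
$(z_1,z_2)=(1,-1)$. So every choice of integers in \eqref{eq:cubes} is realized by an expression
that fits the first observations. Its size is at most a number $s$ that depends only on the number
of markers, and hence not on $\tau$.

\emph{The equations.} All remaining observations have $(z_1,z_2)=(1,-1)$. One has all markers $0$
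and label $0$. It determines $c$, after which a marker $u$ with value $t$ contributes
$3\alpha_u^2t+3\alpha_ut^2+t^3$ to $f$.

For $u\in\{u_i,u_i'\}$, $v\in\{\bar u_i,\bar u_i'\}$, and $t=\pm1$, include $u=t$, $v=-t$ with label
$0$. These observations say that $\pm(\alpha_u^2-\alpha_v^2)+\alpha_u+\alpha_v=0$ for both signs,
that is, $\alpha_v=-\alpha_u$. So $u_i,u_i'$ share one offset $a_i$, and $\bar u_i,\bar u_i'$ have
the offset $-a_i$.

Now the setting $(u_i,u_i')=(1,-1)$ contributes $6a_i$, the setting $(\bar u_i,\bar u_i')=(1,-1)$
contributes $-6a_i$, and the setting $u_i=\bar u_i=1$ contributes $6a_i^2+2$. A linear equation
$\sum_i\lambda_ia_i=b$ becomes one observation with label $6b$, using the first setting where
$\lambda_i=1$ and the second where $\lambda_i=-1$. An equation $a_j=a_i^2$ becomes one observation
with label $2$, using the third setting for $i$ and the second for $j$.

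Thus any fit gives an integer solution of $S_\tau$, and any integer solution gives a fit of size at
most $s$. We conclude by \eqref{eq:halting}.
\end{proof}

We finally consider the arithmetic primitives that most SR software offers. With $+$, $\times$, and
$\mathfrak{R}$, polynomial interpolation fits any consistent data, so a bound on the expression is
needed for the problem to be hard. We use the following property of read-once expressions. For a
function $F$ that is smooth near the origin, $F_1$ and $F_2$ denote the linear and the quadratic
part of its Taylor expansion there.

\begin{lemma}\label{lem:hessian}
Let $F$ be an expression over $+,-,\times,\div$ and real constants in which each variable occurs at
most once. If $F$ is defined at the origin and $F_1=0$, then $F_2$ is a sum of quadratic forms of
rank at most two on pairwise disjoint sets of variables.
\end{lemma}

\begin{proof}
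We use induction on the size. For a leaf, $F_2=0$. Otherwise $F=\varphi(G,H)$, where $G$ and $H$
share no variable and the operation $\varphi$ is smooth at $(G(0),H(0))$. By the chain rule, there
are numbers $\alpha,\beta$ and a binary quadratic form $q$ with
\[
F_1=\alpha G_1+\beta H_1,\qquad F_2=\alpha G_2+\beta H_2+q(G_1,H_1).
\]
From $F_1=0$ we get $\alpha G_1=\beta H_1=0$. If $G_1$ and $H_1$ are both nonzero, then
$F_2=q(G_1,H_1)$, which has rank at most two. Otherwise $F_2$ is the sum of $\alpha G_2+q(G_1,0)$
and $\beta H_2+q(0,H_1)$, which share no variable. If $G_1=0$, the first summand is $\alpha G_2$ and
induction applies. If $G_1\ne0$, then $\alpha=0$ and the first summand has rank at most one. The
second summand is treated in the same way.
\end{proof}

\begin{theorem}\label{th:er}
Let $\{+,\times\}\subseteq\mathcal{O}\subseteq\{+,-,\times,\div\}$ and
$\mathcal{P}=\mathcal{O}\cup\{\mathfrak{R},x_1,\dots,x_d\}$, with $d$ part of the input.
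\begin{enumerate}
\item[(a)] Size-bounded SR-Dec is $\ER$-hard, already for integer data and $\epsilon=0$. It is
$\ER$-complete for the mean squared and the mean absolute error.
\item[(b)] Depth-bounded SR-Dec is $\ER$-hard, and remains so if any unary functions, such as
$\sin$, $\cos$, $\exp$, and $\log$, are added to $\mathcal{P}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For membership in (a), the certificate is the tree with its constants, whose loss a real RAM
computes in polynomial time. One reduction proves both hardness claims.

Let $p$ have degree at most four, and let $S$ be its system from Lemma~\ref{lem:normal}. By adding
unconstrained unknowns, we may assume that their number $m$ is a power of two. Put $M=2m$, $L=8M$,
and $T=8ML$. For $i\le m$, let $i^*=i+m$ and $(i+m)^*=i$. If $p$ has a real zero, then $S$ has a
positive solution, which we extend to $a\in\mathbb{R}^M$ by $a_{i^*}=1/a_i$.

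\emph{The intended model.} For $g\in\{1,2,3,4\}$ and $1\le i\le M$, there are features
$u^g_{i,\ell}$ for $1\le\ell\le L$ and $w^g_{i,\ell}$ for $1\le\ell<L$. Thus $d=T-4M$. The $4M$
features $u^g_{i,\ell}$ with the same $\ell$ form \emph{layer} $\ell$. Define
\[
f_a=\Lambda_1\Lambda_2+\Lambda_3\Lambda_4,\qquad
\Lambda_g=\sum_{i=1}^M\Bigl(a_i+\sum_{\ell=1}^{L-1}w^g_{i,\ell}\Bigr)
\Bigl(\sum_{\ell=1}^{L}u^g_{i,\ell}\Bigr).
\]
Since $M$ and $L$ are powers of two, $f_a$ can be written as a complete binary tree with $T$ leaves.
We set the size bound to $2T-1$ in (a) and the depth bound to $\log_2T$ in (b).

\emph{The data.} The first observations make every feature necessary. For each $g$, let $g'$ be its
partner in $\{1,2\}$ or $\{3,4\}$, and let $k,k'$ be the other two indices. For $t\in\{0,1\}$ and
all applicable $i,\ell$, include the following observations, each with label $t$:
\begin{align*}
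&u^g_{i,\ell}=t,\quad u^{g'}_{i^*,1}=1;\\
&w^g_{i,\ell}=t,\quad u^g_{i,1}=u^{g'}_{1,1}=u^{k}_{i,1}=1,\quad u^{k'}_{1,1}=-1 .
\end{align*}
The values of $f_a$ there are $ta_ia_{i^*}=t$ and $(a_i+t)-a_i=t$.

The other observations come from \emph{tests} $(v,\kappa)$, where
$v=(v^1,\dots,v^4)\in\mathbb{Z}^{4M}$ and $\kappa\in\mathbb{Z}$. For each layer and each
$t\in\{0,\dots,T+2\}$, a test gives the observation in which that layer equals $tv$, with label
$\kappa t^2$. Writing $e^g_i$ for the standard basis vectors, the tests are:
\begin{enumerate}
\item[(T1)] $(e^g_i,\,0)$ for all $g,i$;
\item[(T2)] $(e^g_i+e^k_j,\,0)$ for all distinct basis vectors with
$\{g,k\}\notin\{\{1,2\},\{3,4\}\}$;
\item[(T3)] $(e^1_i+e^2_1+e^3_i-e^4_1,\,0)$ and $(e^1_1+e^2_i+e^3_i-e^4_1,\,0)$ for all $i$;
\item[(T4)] $(e^1_i+e^2_i+e^3_j-e^4_1,\,0)$ for each equation $a_j=a_i^2$ of $S$;
\item[(T5)] $(\sum_i\lambda_ie^3_i+e^4_1,\,b)$ for each equation $\sum_i\lambda_ia_i=b$ of $S$.
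\end{enumerate}
The data depend only on $S$ and are built in polynomial time. Each test satisfies
$(a\cdot v^1)(a\cdot v^2)+(a\cdot v^3)(a\cdot v^4)=\kappa$. So if $p$ has a real zero, then $f_a$
fits the data within the bound.

\emph{Some layer is read once.} Conversely, let $f$ fit the data within the bound. Give a leaf the
weight $2^\nu$, where $\nu$ is the number of unary nodes above it. The total weight is at most $T$.
In (a), this holds because a binary tree with at most $2T-1$ nodes has at most $T$ leaves. In (b),
it holds because a tree of depth at most $h$ has total weight at most $2^h$, by induction on $h$.

Each feature occurs in $f$, since two observations with different labels differ in that feature
alone. Hence at most $T-d=4M$ features occur twice or occur below a unary node. As $L>4M$, some
layer contains no such feature. Set all features outside this layer to $0$, and replace the subtrees
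without remaining variables by their values. These values exist, because the origin is an
observation. We obtain an expression $F$ over $+,-,\times,\div$ and constants, with at most $T$
leaves, in which each of the $4M$ remaining variables occurs once.

\emph{The tests constrain $F_1$ and $F_2$.} Fix a test $(v,\kappa)$. Along the line $t\mapsto tv$, a
subtree with $r$ leaves computes a quotient of two polynomials in $t$ of degree at most $r$, whose
denominator is nonzero wherever the subtree is defined. This follows by induction from the rules for
adding, multiplying, and dividing fractions. Write $F(tv)=P(t)/Q(t)$ in this way. The polynomial
$P-\kappa t^2Q$ has degree at most $T+2$ and has $T+3$ zeros, so $F(tv)=\kappa t^2$ near $t=0$.
Therefore $F_1(v)=0$ and $F_2(v)=\kappa$.

By (T1) we have $F_1=0$. By (T1) and (T2), there are real matrices $A,B$ with
\[
F_2(v)=(v^1)^{\top}A\,v^2+(v^3)^{\top}B\,v^4\qquad\text{for all }v\in\mathbb{R}^{4M}.
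\]
Put $c_i=B_{i1}$. By (T5), $(c_1,\dots,c_m)$ satisfies the linear equations of $S$, and in
particular $c_1=1$. By (T3), $A_{i1}=A_{1i}=c_i$ for all $i$.

Consider an equation $a_j=a_i^2$ with $c_i\ne0$. By (T4), $A_{ii}=c_j$. If $i=1$, then
$c_j=A_{11}=1=c_i^2$. Otherwise, set all variables of $F$ to $0$ except $v^1_1,v^1_i,v^2_1,v^2_i$.
Lemma~\ref{lem:hessian} applies to the resulting expression, whose quadratic part is
\[
v^1_1v^2_1+c_i\,v^1_iv^2_1+c_i\,v^1_1v^2_i+c_j\,v^1_iv^2_i .
\]
The first three monomials connect all four variables, so this form does not split over disjoint sets
of variables. Its rank is thus at most two. This rank is twice the rank of
$\left(\begin{smallmatrix}1&c_i\\c_i&c_j\end{smallmatrix}\right)$, and so $c_j=c_i^2$.

We have shown that $(c_1,\dots,c_m)$ is a weak real solution of $S$. By Lemma~\ref{lem:normal}, $p$
has a real zero.
\end{proof}

\section{Conclusion}

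We have shown that symbolic regression is undecidable when its only operations are addition and
squaring, and that settling for an approximate model does not help. Real constants and a size bound
do not restore decidability for every primitive set. They do for the arithmetic operations, where
the problem is $\ER$-complete.

Two questions remain open. Our number of features in Theorem~\ref{th:main} is fixed but large, and
we do not know how small it can be. We also do not know whether size-bounded SR is decidable when
$\sin$ is added to the arithmetic operations and real constants.

\end{document}
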